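# Minimax Rates for Experience Replay with Event Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stratified Sampling from Event Tables (SSET) replays the transitions that lead to chosen events more often than other transitions. Its existing guarantee compares two upper bounds for target Q-learning, so the true benefit is unknown. This paper determines the worst-case number of replay draws up to logarithmic factors. Let $H=1/(1-\gamma)$, and suppose that optimal actions have buffer frequency at least $c$ and that their transitions are oversampled by a factor $\Lambda$. For $\varepsilon$ up to order $\sqrt H$, learning an $\varepsilon$-optimal policy takes
$$\tilde\Theta\left(\frac{H^3}{c\Lambda\varepsilon^2}+\min\left\{\frac{H^4}{c\Lambda\varepsilon^2},\ \frac{H^2}{c\eta_0\varepsilon}\right\}\right)$$
draws, where $\eta_0$ is the sampling weight of the default table. A model-free algorithm that uses each draw once attains this rate, and the lower bound applies to every learner. We also give matching bounds when failures are missing from the event tables, and a relative-error guarantee for tasks in which even the optimal policy rarely succeeds.

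## 1 Introduction

An off-policy reinforcement learning (RL) agent can spend most of its updates on stored experience that has little bearing on good behavior. Kompella et al. (2023) addressed this problem with SSET. The steps before an event are copied to an event table, and a fixed share of the training data is drawn from each table. Well-chosen events create what they call a *fast lane*, along which values propagate quickly.

Consider, however, two maneuvers that look alike when they work, one of which occasionally causes a crash. A table of completed maneuvers supplies many examples of each and no crashes. A learner can wait for the default table to produce a crash. It can also notice that one maneuver is completed slightly less often than it is attempted. The cheaper of these two routes turns out to determine how much event tables help.

The main theorem of Kompella et al. does not capture this effect. It starts from a uniform-replay bound of order $H^5L_{\mathcal B}/(c_{\mathcal B}^3\varepsilon^2)$, where $c_{\mathcal B}$ and $L_{\mathcal B}$ are the smallest and largest state-action frequencies. It then divides that bound by the square of an oversampling factor. Its confidence level is the probability $\bar p$ that an optimal trajectory lies in the tables.

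This paper makes four contributions. (1) We derive the sampling law of SSET and the weights that remove its bias. (2) We give a variant of target Q-learning whose bound is smaller than the earlier one by a factor of at least $H|F|L_{\mathcal B}/c_{\mathcal B}$, up to logarithms, where $|F|$ is the number of state-action pairs on the lane. It holds at any confidence level, and only optimal actions need to be oversampled. (3) We prove matching lower bounds. The true speed-up is at most linear in $\Lambda$, and under strong oversampling the optimal horizon exponent is four rather than the familiar three. (4) We prove an instance-wise bound that needs no lane. On goal tasks, its cost depends only logarithmically on the probability of success.

## 2 Terminology

We consider a finite Markov Decision Process (MDP) with states $\mathcal S$, actions $\mathcal A$, unknown kernel $P$, known rewards $r(s,a)\in[0,1]$, and discount factor $\gamma\in[1/2,1)$. The discounted value functions are $V^\pi$, $V^*$ and $Q^*$. We write $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$. A *successor* of $(s,a)$ is a state $s'$ with $P(s'|s,a)>0$. A state is *dead* if $V^*(s)=0$ and *live* otherwise.

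Data is collected by a fixed stationary policy $\pi^b$ from an initial distribution $\mathcal I$. After entering $s'$, a collection episode stops with probability $\beta(s')$, and episodes have finite mean length. Let $d(s,a)$ be the long-run fraction of steps that use $(s,a)$. As in the earlier analysis, we assume $d>0$.

There are $n$ event conditions $\omega_i:\mathcal S\to\{0,1\}$, with history lengths $\tau_i$. The default table holds every step. Table $i$ holds one copy of a step if $\omega_i$ is true at the state it enters, or at one of the next $\tau_i-1$ states of the same episode. Let $h_i(s')$ be the probability that a step entering $s'$ is stored in table $i$, and let $\rho_i>0$ be the fraction of all steps stored there.

A *draw* picks table $i\in\{0,\dots,n\}$ with probability $\eta_i$ and returns a uniform element of it. We write $\eta=\sum_{i\ge1}\eta_i$ and assume $\eta_0=1-\eta>0$. Uniform replay is the case $\eta_0=1$. We work in the large-buffer limit, with independent draws. As in the earlier theorem, sample complexity counts draws, not environment steps.

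Define the *gain* and the *weight*
$$g(s')=\eta_0+\sum_{i=1}^n\frac{\eta_i h_i(s')}{\rho_i},\qquad w(s,a,s')=\frac1{d(s,a)\,g(s')}.$$
Lemma 1 shows that a draw has law
$$q(s,a,s')=d(s,a)\,P(s'|s,a)\,g(s'),\qquad\text{so that}\qquad qw=P. \tag{1}$$
The learner knows $d$ and $g$. They are functions of $O(|\mathcal S||\mathcal A|+n|\mathcal S|)$ insertion counters and require no transition model.

**Definition 1 (Lane).** Let $c>0$, $\Lambda\ge1$ and $c\Lambda\le1$. A *$(c,\Lambda)$-lane* consists of a set of states $\mathcal S^f$ and a set $F\subseteq\mathcal S^f\times\mathcal A$ that contains an optimal action for each state of $\mathcal S^f$. Every $(s,a)\in F$ must satisfy two conditions:

1. $d(s,a)\ge c$.
2. Each live successor $s'$ lies in $\mathcal S^f$ and has $d(s,a)g(s')\ge c\Lambda$.

The lane is *sealed* if the last inequality also holds at dead successors.

The learner is not told the lane. If a lane is not sealed, optimal trajectories may leave the event tables with high probability, provided that they earn nothing afterwards.

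## 3 Related Work

The closest work is Kompella et al. (2023), to whom SSET and the fast-lane idea are due. Their analysis uses the target Q-learning bounds of Lee and He (2020) and Li, Xu and Yu (2022). Their correction weights lie in $[1-\eta,\,1/(1-\eta)]$. By (1), unbiased backups need weights proportional to $1/g(s')$, which can vary by a factor $\Lambda/\eta_0$ among the successors of one pair. We therefore replace that correction.

With a generative model, the minimax cost is $\tilde\Theta(H^3/\varepsilon^2)$ per pair (Azar et al., 2013; Sidford et al., 2018). Chen, Lu and Zhang (2026) attain it with a model-free method for all $\varepsilon<H$. Pessimistic offline methods need coverage of only one optimal policy (Rashidinejad et al., 2021; Yan et al., 2023). All of these results assume that sampled next states follow $P$. They apply to the default table but not to the event tables, and Theorem 1 shows that the rate they would suggest, $H^3/(c\Lambda\varepsilon^2)$, is in general unattainable.

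Importance weights are used in prioritized replay (Schaul et al., 2016) and in RL with rare events (Frank et al., 2008). Miró López-Feliu and van Hoof (2026) correct the distortion of outcomes caused by priorities, and Wang et al. (2025) study policy evaluation with nonignorable missing data. Our $w$ is a mixture weight in the style of defensive importance sampling (Hesterberg, 1995). To our knowledge, none of this work gives minimax rates for control from event tables.

Our algorithm borrows several techniques. Monotone lower estimates that certify a policy, refined in error-halving phases, come from Sidford et al. (2018). Recursive estimation of capped value increments comes from Jin et al. (2024). The estimator is the logarithmic smoothing of Sakhi et al. (2024), which is related to that of Catoni (2012). The total-variance argument and the self-loop hard instance follow Azar et al. (2013). We add a multiplicative cap, a comparison lemma that discards heavily weighted transitions without identifying them, and hard instances in which the event table hides a failure.

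## 4 Certified Target Q-learning from Event Tables

Algorithm 1 leaves the SSET sampler unchanged and modifies the learner. Its inputs are a batch size $I$, a resolution $\zeta\in(0,1]$ and a failure probability $\delta\in(0,1)$. Set
$$J=\lceil\log_2(8H/\zeta)\rceil,\qquad K=2J\lceil H\rceil,\qquad \bar N=HI,$$
$$\mathcal G=\{2^{-i}H:0\le i\le3J\},\qquad \iota=\ln\frac{4(J+1)(3J+1)|\mathcal S||\mathcal A|}{\delta}.$$
The phase scales are $\xi_0=2^{-J}H$ and $\xi_j=2^{1-j}H$ for $1\le j\le J$. For a list $X$ of numbers, a normalizer $\ell$ and a penalty $b\in\mathcal G$, let
$$\mathrm{LS}_b(X;\ell)=\frac b\iota\sum_t\ln\Big(1+\frac{\iota X_t}{b\ell}\Big)-b.$$
We write $[x]^+=\max\{x,0\}$. A maximum over the empty set is $-\infty$.

**Algorithm 1.** Start with $\hat V=0$ and any deterministic policy $\hat\pi$. For each phase $j=0,\dots,J$, put $\xi=\xi_j$ and $V_0=\hat V$, empty all lists, and do the following.

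1. Make $KI$ draws. Each draw $(s,a,s')$ appends $w(s,a,s')(V_0(s')-V_0(s))$ to a list $Y_{s,a}$. Set
$$Q_0(s,a)=r(s,a)+\gamma\Big[V_0(s)+\max_b\mathrm{LS}_b(Y_{s,a};KI)\Big]^+,$$
where the maximum is over $b\in\mathcal G$ with $b\ge \iota H/(\eta_0d(s,a)\bar N)$.
2. For $k=1,\dots,K$:
   - Refresh the target:
   $$V_k(s)=\max\Big\{V_{k-1}(s),\ \min\Big\{H,\ \max_aQ_{k-1}(s,a),\ V_{k-1}(s)+\frac{V_{k-1}(s)-V_0(s)+\xi}{H}\Big\}\Big\}.$$
   Wherever $V_k(s)>V_{k-1}(s)$, set $\hat\pi(s)$ to a maximizer of $Q_{k-1}(s,\cdot)$.
   - Make $I$ draws. Each draw $(s,a,s')$ appends $w(s,a,s')(V_k(s')-V_{k-1}(s'))$ to a list $X_{s,a}$.
   - Set $Q_k(s,a)=Q_0(s,a)+\gamma\big[\max_{b\in\mathcal G}\mathrm{LS}_b(X_{s,a};I)\big]^+$.
3. Set $\hat V=V_K$.

After the last phase, return $\hat\pi$ and the entrywise maximum $\hat Q$ of all the $Q_k$ computed.

Only the running sums in $\mathrm{LS}_b$ need to be stored, so the memory is $O(J|\mathcal S||\mathcal A|)$. Since $J\ge4$ and $H\ge2$, the number of draws is $N=2(J+1)KI\le8J^2\bar N$.

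Our main result is stated in terms of the *speed-up*
$$\Sigma=\begin{cases}\min\big\{\Lambda,\ \max\{\Lambda/H,\ \eta_0H/\varepsilon\}\big\}&\text{for sealed lanes,}\\[2pt] \max\{\Lambda/H,\ \eta_0\}&\text{for general lanes.}\end{cases}$$

**Theorem 1.** *The following statements hold for each of the two classes of lanes.*

*(a) Let $0<\varepsilon\le H$, and suppose that $\varepsilon\le\sqrt H$ or $\Lambda\ge\eta_0H$. Run Algorithm 1 with $\zeta=\min\{1,\varepsilon/4\}$ and $I=\lceil10^5\iota H^2/(c\Sigma\varepsilon^2)\rceil$, so that*
$$N=O\Big(J^2\iota\,\frac{H^3}{c\,\Sigma\,\varepsilon^2}\Big).$$
*With probability at least $1-\delta$, every $(c,\Lambda)$-lane in the class satisfies*
$$V^{\hat\pi}\ge V^*-\varepsilon\ \text{ on }\mathcal S^f,\qquad Q^*-\varepsilon\le\hat Q\le Q^*\ \text{ on }F. \tag{2}$$
*With $\Lambda/H$ in place of $\Sigma$, this holds for all $0<\varepsilon\le H$ and all $\Lambda$.*

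*(b) Let $\eta\in(0,1)$, $c\Lambda\le\eta/8$, $\varepsilon\le H/40$ and $\delta<1/4$. Consider any learner that knows $d$ and $g$, makes $N$ draws, and returns a stationary policy. Suppose that, for every $(c,\Lambda)$-lane in the class, the policy is $\varepsilon$-optimal on $\mathcal S^f$ with probability at least $1-\delta$. Then*
$$N\ge\frac{H^3}{24000\,c\,\Sigma\,\varepsilon^2}\ln\frac1{4\delta}.$$
*If the draws come from uniform replay, the same bound holds with $\Sigma=1$.*

*Proof sketch.* The estimates are lower bounds on Bellman backups, so poorly sampled actions cannot look better than they are. In phase 0, the cap spreads each value over many small increments, which gives the rate $H^4/(c\Lambda\varepsilon^2)$. Later phases center the backups at the current value. Centering saves a factor $H$, but it requires enough default-table draws to exclude unseen failures. The lower bound uses pairs of MDPs that have the same $d$ and $g$ and differ in which action is riskier. The full proof is in Appendix A.1. ∎

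Under uniform replay, every lane is a sealed $(c,1)$-lane and $\Sigma=1$. So, up to logarithms, $\Sigma$ is the ratio between the optimal worst-case costs of uniform replay and of SSET. Sealed lanes have three regimes.

| Oversampling | Optimal number of draws | Speed-up |
|---|---|---|
| $\Lambda\le\eta_0H/\varepsilon$ | $H^3/(c\Lambda\varepsilon^2)$ | $\Lambda$ |
| $\eta_0H/\varepsilon\le\Lambda\le\eta_0H^2/\varepsilon$ | $H^2/(c\eta_0\varepsilon)$ | $\eta_0H/\varepsilon$ |
| $\Lambda\ge\eta_0H^2/\varepsilon$ | $H^4/(c\Lambda\varepsilon^2)$ | $\Lambda/H$ |

## 5 Comparisons and Extensions

### 5.1 Comparison with the Earlier Bound

Kompella et al. take $\eta_i=\eta/n$ and assume $\tau_i\le(1-\eta)^m/((m+1)n\mu)$. Here $m\ge0$ is an integer, and $\mu$ bounds the frequency of each event. With $\Lambda_m=(1-\eta)^{-m}$, their bound is
$$N_{\rm old}=\frac{832\gamma^2H^5}{\varepsilon^2}\,\ln\Big(\frac{4H}\varepsilon\Big)\frac{L_{\mathcal B}}{c_{\mathcal B}^3\Lambda_m^2}.$$
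Their argument treats lane data as oversampled by $\Lambda_m$. By (1), this requires a lower bound on the storage probabilities $h_i$. It holds if every lane transition is always stored in some event table. In that case, Lemma 1 and Bernoulli's inequality give
$$g(s')\ge1-\eta+\frac{\eta}{n\mu\max_i\tau_i}\ge1-\eta+\eta(m+1)\Lambda_m\ge\Lambda_m.$$
The lane is then a sealed $(c_{\mathcal B},\Lambda_m)$-lane, and summing (1) over $F$ gives $|F|c_{\mathcal B}\Lambda_m\le1$. Hence
$$\frac{N_{\rm old}}{H^3/(c_{\mathcal B}\Sigma\varepsilon^2)}\ \ge\ H^2\,\frac{\Sigma}{\Lambda_m}\,|F|\,\frac{L_{\mathcal B}}{c_{\mathcal B}}\ \ge\ H|F|\frac{L_{\mathcal B}}{c_{\mathcal B}}.$$
When $\varepsilon\le\eta_0H/\Lambda_m$, we have $\Sigma=\Lambda_m$ and gain another factor $H$.

### 5.2 Trajectories That Leave the Tables

The next result needs no lane. Fix a deterministic policy $\pi$ and a set $\mathcal E\subseteq\mathcal S\times\mathcal S$. With $r^\pi(s)=r(s,\pi(s))$, define
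$$P_{\mathcal E}(s,s')=P(s'|s,\pi(s))\,\mathbb 1_{\mathcal E}(s,s'),\qquad R_{\mathcal E}=\sum_{t\ge0}(\gamma P_{\mathcal E})^t,\qquad v=R_{\mathcal E}r^\pi,$$
$$M(s)=\sum_{s'}P_{\mathcal E}(s,s')\,w(s,\pi(s),s')\,v(s')^2.$$
Thus $v$ is the expected return that $\pi$ collects before it leaves $\mathcal E$.

**Theorem 2.** *For any inputs $I,\zeta,\delta$, with probability at least $1-\delta$, simultaneously for all $\pi$ and $\mathcal E$,*
$$V^{\hat\pi}\ \ge\ v-5\gamma\sqrt{\iota/\bar N}\;R_{\mathcal E}\sqrt M-\zeta. \tag{3}$$

For example, take $\pi$ optimal and let $\mathcal E$ consist of its transitions with $w\le1/(c\Lambda)$. Then $M\le H^2/(c\Lambda)$. If the trajectory from $s$ stays in $\mathcal E$ with probability $\bar p$, then $v(s)\ge V^*(s)-(1-\bar p)H$. So $\tilde O(H^4/(c\Lambda\varepsilon^2))$ draws give a loss at $s$ of at most $\varepsilon+(1-\bar p)H$, at any confidence level.

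### 5.3 Rare Goals

Because $M$ weights each transition by its value, Theorem 2 also controls relative error. Suppose that the reward is 1 at a goal state and 0 elsewhere, and that the goal can be entered only at step $T$ of a trajectory started from $\mathcal I$. Let $\pi^b$ be uniform, and let $\beta=0$ at all non-goal states from which the goal is reachable. Let table 1 have the goal as its event, with $\tau_1\ge T$ and $\eta_1>0$.

**Corollary 1.** *Let a deterministic policy $\pi$ reach the goal with probability $\bar p>0$. Let $\psi$ be the fraction of successful behavior episodes whose first $T$ actions agree with $\pi$. Suppose that $\varepsilon\in(0,1)$, $\zeta=\varepsilon\gamma^T\bar p/2$ and*
$$\bar N\ge\frac{100\,\iota\,|\mathcal S|T^2}{\eta_1\psi\,\varepsilon^2}.$$
*Then, with probability at least $1-\delta$, the policy $\hat\pi$ reaches the goal with probability at least $(1-\varepsilon)\bar p$.*

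Here $\bar p$ enters only through $J$ and $\iota$. Unbiased sampling cannot match this. Take $T=1$ and two actions with success probabilities $\bar p\le1/2$ and $(1-3\varepsilon)\bar p$, where $\varepsilon\le1/6$. Then $\psi\ge1/2$, so SSET needs $\tilde O(1/(\eta_1\varepsilon^2))$ draws. The two outcome distributions have Kullback–Leibler divergence $O(\bar p\varepsilon^2)$, so even a generative model needs $\Omega(1/(\bar p\varepsilon^2))$ queries.

## 6 Recommendations on How to Design Event Tables

The results suggest three guidelines for the tabular setting.

- **Record failures of good actions.** At a fixed $\Lambda$, sealing a lane improves the optimal rate by up to a factor $H$.
- **Keep insertion counters.** Without them, the plateau $H^2/(c\eta_0\varepsilon)$ cannot be passed (Remark 1).
- **Keep $\eta_0$ bounded below.** Since $\Sigma\ge\eta_0$, event tables then cost at most a constant factor in the minimax rate.

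## 7 Conclusions and Future Work

We determined the minimax cost of learning from event tables up to logarithmic factors. The cost depends on how strongly optimal transitions are oversampled and on how well the default table reveals failures.

Our bounds do not match when both $\varepsilon>\sqrt H$ and $\Lambda<\eta_0H$. The dyadic scheme of Chen, Lu and Zhang (2026) may help in that range. Our upper bounds concern Algorithm 1, not unmodified target Q-learning, and they assume a fixed behavior policy and exact weights. Changing buffers and function approximation remain open.

## A Appendix

### A.1 Theoretical Analysis

We first derive the sampling law (Lemma 1) and a single concentration event (Lemma 2). On that event, the iterates certify the returned policy (Lemma 3) and are not too pessimistic (Lemmas 4 and 5). Phase 0 gives Theorem 2, Corollary 1 and the $H^4$ rate (Proposition 1). The later phases give the $H^3$ rate (Proposition 2). We then construct the hard instances (Proposition 3) and prove Theorem 1.

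**Conventions.** Inequalities between functions are pointwise. At a fixed pair $(s,a)$, we regard $w$ as a function of $s'$ and omit the arguments of $P$. Let $b_0=2^{-3J}H$ be the smallest element of $\mathcal G$. The choice of $J$ gives
$$J\ge4,\qquad 2^{-J}\le1/H,\qquad \xi_0\le\zeta/8,\qquad b_0\le2^{-J}\xi_0/H. \tag{4}$$
Since $\mathcal G$ is dyadic, it has the following *grid property*. If $A\ge0$ and $\max\{b_0,\sqrt A\}\le b^*\le H$, then there is $b\in\mathcal G\cap[b^*,2b^*]$, and this $b$ satisfies $A/b+2b\le5b^*$.

**Lemma 1.** *A draw has law (1), and $w(s,a,s')\le1/(\eta_0d(s,a))$. If event $i$ occurs on at most a fraction $\mu$ of the steps, then $\rho_i\le\tau_i\mu$.*

*Proof.* The transition $(s,a,s')$ makes up a fraction $d(s,a)P(s'|s,a)$ of all steps. Whether it enters table $i$ is decided by the part of the episode that starts at $s'$. By the Markov property, it enters with probability $h_i(s')$, whatever the past. So table $i$ has law $dPh_i/\rho_i$, and mixing the tables gives (1). The bound on $w$ follows from $g\ge\eta_0$. Finally, each occurrence of event $i$ adds at most $\tau_i$ steps to its table. ∎

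**Lemma 2.** *Let $X_1,X_2,\dots$ be bounded and adapted to a filtration, with conditional expectations $\mathbb E_{t-1}$. Fix $b,\ell>0$, put $\lambda=\iota/(b\ell)$, and suppose $\lambda X_t\ge-1/2$. With probability at least $1-2e^{-\iota}$, for all $L$,*
$$\frac1\ell\sum_{t\le L}\mathbb E_{t-1}\frac{X_t}{1+\lambda X_t}-2b\ \le\ \mathrm{LS}_b(X_1,\dots,X_L;\ell)\ \le\ \frac1\ell\sum_{t\le L}\mathbb E_{t-1}X_t. \tag{5}$$

*Proof.* Use $1+x\le e^x$ and $(1+x)^{-1}=1-x/(1+x)$. They show that
$$\prod_{t\le L}(1+\lambda X_t)e^{-\lambda\mathbb E_{t-1}X_t}\qquad\text{and}\qquad\prod_{t\le L}\frac{\exp\big(\mathbb E_{t-1}[\lambda X_t/(1+\lambda X_t)]\big)}{1+\lambda X_t}$$
are nonnegative supermartingales starting at 1. By Ville's inequality, each ever exceeds $e^\iota$ with probability at most $e^{-\iota}$. Take logarithms, divide by $\lambda\ell$, and use $\iota/(\lambda\ell)=b$. ∎

Apply Lemma 2 to every phase, every pair, both lists and every allowed $b$. A draw of another pair is counted as a zero entry, which does not change $\mathrm{LS}_b$. The entries of $X_{s,a}$ are nonnegative. The entries of $Y_{s,a}$ have magnitude at most $H/(\eta_0d(s,a))$, so the restriction on $b$ gives $\lambda|Y_t|\le\bar N/(KI)\le1/2$.

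By a union bound, all these instances of (5) hold with probability at least $1-\delta$. **Through Proposition 2, we work on this event.** The arguments are deterministic, so the comparison functions below may depend on the draws.

**Lemma 3.** *In every phase and round, $Q_k\le r+\gamma PV_k\le Q^*$. The current policy satisfies $V_k\le V^{\hat\pi}\le V^*$.*

*Proof.* By $qw=P$ and the upper bound in (5),
$$\mathrm{LS}_b(Y_{s,a};KI)\le PV_0-V_0(s),\qquad \mathrm{LS}_b(X_{s,a};I)\le\sum_{l\le k}P(V_l-V_{l-1})=P(V_k-V_0).$$
Both $PV_0$ and $P(V_k-V_0)$ are nonnegative. Hence $Q_k\le r+\gamma PV_k$.

We claim that $V_k(s)\le(r+\gamma PV_k)(s,\hat\pi(s))$ at all times. This holds at the start, when $V_0=0$. If a refresh raises the value at $s$, then
$$V_k(s)\le Q_{k-1}(s,\hat\pi(s))\le(r+\gamma PV_{k-1})(s,\hat\pi(s))\le(r+\gamma PV_k)(s,\hat\pi(s)).$$
Otherwise, the left side and the action are unchanged, and the right side cannot decrease. Iterating the claim gives $V_k\le V^{\hat\pi}\le V^*$, and hence $r+\gamma PV_k\le Q^*$. ∎

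Values never decrease, so the final policy's value is at least every $V_k$ of every phase. Each $V_k$ vanishes at dead states. Since $Q_k\le H$, the clipping at $H$ in the refresh step has no effect.

**Lemma 4.** *Fix a phase, a round $k\ge0$ and a pair $(s,a)$. Every $u:\mathcal S\to[0,2H]$ with $u\le V_k-V_0+\xi$ satisfies*
$$Q_k(s,a)\ge Q_0(s,a)+\gamma\Big(Pu-\xi-5b_0-5\sqrt{\iota P(wu^2)/\bar N}\Big).$$

*Proof.* Put $U_l=V_l-V_0+\xi$. Then $U_0=\xi$ and $0\le U_l-U_{l-1}\le U_{l-1}/H$. Define
$$D_l=\min\{U_l,u\}-\min\{U_{l-1},u\}.$$
We have $0\le D_l\le V_l-V_{l-1}$. Since $D_l$ vanishes unless $U_{l-1}<u$, we also have $D_l\le u/H$. Because $u\le U_k$, the sum $\sum_{l\le k}D_l$ equals $u-\min\{\xi,u\}$. Therefore
$$\sum_{l\le k}D_l\ge u-\xi,\qquad \sum_{l\le k}D_l^2\le u^2/H.$$
On $x\ge0$, the map $x\mapsto x/(1+\lambda x)$ is increasing and is at least $x-\lambda x^2$. With $\lambda=\iota/(bI)$, the lower bound in (5) gives
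$$\mathrm{LS}_b(X_{s,a};I)\ge\sum_{l\le k}\sum_{s'}q(s,a,s')\big(wD_l-\lambda w^2D_l^2\big)(s')-2b\ge Pu-\xi-\frac Ab-2b,$$
where $A=\iota P(wu^2)/\bar N$. Let $b^*=\max\{b_0,\sqrt A\}$. If $b^*\le H$, apply the grid property. If $b^*>H$, the claim follows from $Pu\le2H$ and $Q_k\ge Q_0$. ∎

The error in Lemma 4 involves $u$ rather than $V_k$. We may set $u=0$ wherever the weight is large, although the algorithm does not know where we do so.

**Lemma 5.** *In every phase and at every pair,*
$$Q_0(s,a)\ge r(s,a)+\gamma PV_0-5b_0-\frac{5\iota H}{\eta_0d(s,a)\bar N}-5\sqrt{\frac{\iota\,P\big(w(V_0-V_0(s))^2\big)}{\bar N}}.$$

*Proof.* Let $A$ be the quantity under the square root. If $\lambda x\ge-1/2$, then $x/(1+\lambda x)\ge x-2\lambda x^2$. Here $2\lambda=2\iota/(bKI)\le\iota/(b\bar N)$. So (5) gives, for every allowed $b$,
$$V_0(s)+\mathrm{LS}_b(Y_{s,a};KI)\ge PV_0-A/b-2b.$$
Let $b^*=\max\{b_0,\sqrt A,\iota H/(\eta_0d(s,a)\bar N)\}$. If $b^*\le H$, the grid property supplies an allowed $b$. Otherwise, the claim follows from $Q_0\ge r$ and $PV_0\le H$. ∎

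**Proof of Theorem 2.** We prove (3) with the last iterate $V_K$ of phase 0 on the left. This suffices by Lemma 3. In that phase, $V_0=0$, $Q_0=r$ and $\xi=\xi_0$. With $U_k=V_k+\xi_0$, the refresh step gives
$$U_{k+1}(s)\ge\min\big\{Q_k(s,\pi(s))+\xi_0,\ (1+1/H)U_k(s)\big\}. \tag{6}$$
Define
$$e=5\gamma\sqrt{\iota M/\bar N}+5\xi_0/H,\qquad \theta_i=\min\{1,\,2^{-J}(1+1/H)^i\},$$
$$u_0=0,\qquad u_{t+1}=[r^\pi+\gamma P_{\mathcal E}u_t-e]^+.$$
By induction, $0\le u_t\le v\le H$. We claim that
$$U_k\ge\theta_{k-t}\,u_t\qquad\text{for }0\le t\le k\le K. \tag{7}$$
The case $t=0$ is immediate. The case $t=k$ follows from $\theta_0u_k\le\xi_0$. For the remaining cases, use induction on $k$. Let $0\le t<k$ and $\theta=\theta_{k-t}$. We show that both terms in (6) are at least $\theta u_{t+1}$.

For the second term, the induction hypothesis gives
$$(1+1/H)U_k\ge(1+1/H)\theta_{k-t-1}u_{t+1}\ge\theta u_{t+1}.$$
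For the first term, apply Lemma 4 at $(s,\pi(s))$ with $u=\theta u_t\mathbb 1_{\mathcal E}(s,\cdot)$. The induction hypothesis gives $u\le U_k$. Also $P(wu^2)\le\theta^2M(s)$, and $b_0\le\theta\xi_0/H$ by (4). Since $r^\pi\ge\theta r^\pi$,
$$Q_k(s,\pi(s))+\xi_0\ge\theta\,(r^\pi+\gamma P_{\mathcal E}u_t-e)(s).$$
The left side is also nonnegative, so it is at least $\theta u_{t+1}(s)$. This proves (7).

Take $k=K$ and $t=K/2=J\lceil H\rceil$. Then $\theta_{K-t}=1$ and $\gamma^tH\le\xi_0$. Dropping the positive parts in the recursion for $u_t$ gives
$$u_t\ge\sum_{i<t}(\gamma P_{\mathcal E})^i(r^\pi-e)\ge v-\xi_0-R_{\mathcal E}e.$$
The rows of $R_{\mathcal E}$ sum to at most $H$. Thus
$$V_K\ge u_t-\xi_0\ge v-5\gamma\sqrt{\iota/\bar N}\,R_{\mathcal E}\sqrt M-7\xi_0,$$
and $7\xi_0\le\zeta$. ∎

**Proof of Corollary 1.** Take $\mathcal E=\mathcal S\times\mathcal S$, so that $v=V^\pi$. Its mean under $\mathcal I$ is $\bar v=\gamma^T\bar p$. Put
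$$\nu=\mathcal I^{\top}R_{\mathcal E},\qquad f(s,s')=\gamma\,\nu(s)P(s'|s,\pi(s))\,v(s')/\bar v.$$
All reward arrives at time $T$. So $f(s,s')$ is the expected number of uses of $(s,\pi(s),s')$ in the first $T$ steps of $\pi$, conditional on success. In particular, $\sum f=T$.

Each successful path of $\pi$ has behavior probability $|\mathcal A|^{-T}$ times its probability under $\pi$. Hence the successful behavior episodes that follow $\pi$ have the same law, up to time $T$, as the successful trajectories of $\pi$. Table 1 holds exactly $T$ steps of each successful episode. Therefore $q(s,\pi(s),s')\ge\eta_1\psi f(s,s')/T$.

Using $w=P/q$ and the Cauchy–Schwarz inequality,
$$\gamma\sum_s\nu(s)\sqrt{M(s)}=\bar v\sum_s\Big(\sum_{s':f(s,s')>0}\frac{f(s,s')^2}{q(s,\pi(s),s')}\Big)^{1/2}\le\bar v\sqrt{\frac{|\mathcal S|T^2}{\eta_1\psi}}.$$
Average (3) over $\mathcal I$. Each of its two error terms is at most $\varepsilon\bar v/2$. Dividing by $\gamma^T$ gives the claim. ∎

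In the next two propositions, fix a $(c,\Lambda)$-lane and an optimal policy $\pi^*$ with $(s,\pi^*(s))\in F$ on $\mathcal S^f$. Let $0<\varepsilon\le H$ and $\zeta=\min\{1,\varepsilon/4\}$.

**Proposition 1.** *If $\bar N\ge400\,\iota H^4/(c\Lambda\varepsilon^2)$, then (2) holds.*

*Proof.* Put $\phi=\sqrt{\iota/(c\Lambda\bar N)}\le\varepsilon/(20H^2)$. Take $\pi=\pi^*$ and $\mathcal E=\{(s,s'):s\in\mathcal S^f,\ s'\text{ live}\}$. Live successors stay in $\mathcal S^f$. So $v$ and $V^*$ solve the same contracting equation on $\mathcal S^f$, and they agree there. Also $M\le H^2/(c\Lambda)$. By the proof of Theorem 2, phase 0 ends with
$$V^*-V_K\le5\phi H^2+\zeta\le\varepsilon\quad\text{on }\mathcal S^f.$$
For $(s,a)\in F$, apply Lemma 4 with $u=V_K$. Since $V_K$ vanishes at dead states, $P(wu^2)\le H^2/(c\Lambda)$. Using $\xi_0+5b_0\le\zeta$, we get $Q_K\ge r+\gamma PV_K-\zeta-5\phi H$. Hence $Q^*-Q_K\le10\phi H^2+2\zeta\le\varepsilon$ on $F$. Lemma 3 completes the proof. ∎

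**Proposition 2.** *Suppose that $w(s,a,s')\le W$ for all $(s,a)\in F$ and all successors $s'$. Then (2) holds if*
$$\bar N\ge10^5\,\iota\,\max\Big\{\frac{WH^3}{\varepsilon^2},\ WH^2,\ \frac{H^2}{c\eta_0\varepsilon}\Big\}.$$

*Proof.* Consider a phase $j\ge1$ whose scale satisfies $\xi\ge\varepsilon$, and suppose that $V^*-V_0\le\xi$ on $\mathcal S^f$. We show that
$$V^*-V_K\le\xi/2\ \text{ on }\mathcal S^f,\qquad Q^*-Q_K\le\xi/2\ \text{ on }F. \tag{8}$$
This suffices. The supposition holds in phase 1 because $\xi_1=H$, and (8) passes it to the next phase. Since $\xi_J<\varepsilon$, the last phase with $\xi_j\ge\varepsilon$ has $\xi_j/2<\varepsilon$. Lemma 3 then gives (2).

*One-step error.* Put $\phi=\sqrt{\iota W/\bar N}$ and $\sigma(s,a)^2=P\big((V^*-V^*(s))^2\big)$. Fix $(s,a)\in F$. Each successor is dead or lies in $\mathcal S^f$, so $0\le V^*-V_0\le\xi$ at $s$ and at all successors. By Minkowski's inequality,
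$$\sqrt{P\big((V_0-V_0(s))^2\big)}\le\sigma(s,a)+\xi.$$
In Lemma 4, take $u=V_k-V_0+\xi$ on the successors and $u=0$ elsewhere. Then $u\le2\xi$ and $Pu-\xi=P(V_k-V_0)$. Combining this with Lemma 5 gives, on $F$ and for all $k$,
$$Q_k\ge r+\gamma PV_k-e,\qquad e=5\phi\sigma+e_0,\qquad e_0=15\phi\xi+\frac{5\iota H}{c\eta_0\bar N}+10b_0. \tag{9}$$

*Accumulated error.* Let $P_*$ be the transition matrix of $\pi^*$ restricted to $\mathcal S^f$, and let $R=\sum_{t\ge0}(\gamma P_*)^t$. The omitted successors are dead, so they contribute nothing to expectations of $V_k$, $V^*$ or $(V^*)^2$. Evaluate $\sigma$ and $e$ at the actions of $\pi^*$. Since $V^*-P_*V^*\le1$ and $(1-\gamma)(V^*)^2\le H$,
$$\sigma^2=P_*(V^*)^2-(V^*)^2+2V^*\,(V^*-P_*V^*)\le\gamma P_*(V^*)^2-(V^*)^2+3H.$$
Thus $R\sigma^2\le3H^2$, and Cauchy–Schwarz gives $R\sigma\le\sqrt3H^{3/2}$. It follows that
$$Re\le\bar e:=9\phi H^{3/2}+15\phi H\xi+\frac{5\iota H^2}{c\eta_0\bar N}+10Hb_0.$$
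By the hypothesis on $\bar N$ and by $\xi\ge\varepsilon$, each of the first three terms is at most $\xi/20$. By (4), the last is at most $10\zeta/128\le\xi/20$. Hence $\bar e\le\xi/5$. Since $\sigma\le H$, we also have $e\le\bar e$ on all of $F$.

*Contraction.* Let $\chi_k=\max_{\mathcal S^f}[V^*-Re-V_k]^+$, which is at most $\xi$. The refresh step gives
$$V_{k+1}\ge\min\{Q_k(\cdot,\pi^*),\ V_k+\xi/H\}.$$
By (9) and $Re=e+\gamma P_*Re$, on $\mathcal S^f$ we have
$$V^*-Re-Q_k(\cdot,\pi^*)\le\gamma P_*(V^*-Re-V_k)\le\gamma\chi_k.$$
Also $V^*-Re-V_k-\xi/H\le\chi_k-\chi_k/H=\gamma\chi_k$. Therefore $\chi_{k+1}\le\gamma\chi_k$, and $\chi_K\le2^{-2J}\xi\le\xi/10$.

We conclude that $V^*-V_K\le\bar e+\xi/10$ on $\mathcal S^f$. By (9), $Q^*-Q_K\le2\bar e+\xi/10\le\xi/2$ on $F$. This proves (8). ∎

For two laws $q$ and $q'$, write $D(q,q')=\sum(\sqrt q-\sqrt{q'})^2$.

**Proposition 3.** *Assume the conditions of Theorem 1(b), and fix either class of lanes. For any history length, there are two MDPs with one event table and a common state $x$ such that:*

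1. *They have the same $r$, $\pi^b$, $\mathcal I$, $\beta$, $d$ and $g$.*
2. *Each has a $(c,\Lambda)$-lane in the class, with $\mathcal S^f=\{x\}$.*
3. *No stationary policy is $\varepsilon$-optimal at $x$ in both.*
4. *Their replay laws satisfy $D\le\min\{1,\ 12000\,c\Sigma\varepsilon^2/H^3\}$.*

*There is also a pair satisfying 1–3 whose uniform-replay laws satisfy 4 with $\Sigma=1$.*

*Proof.* Let $\Delta=20\varepsilon/H^2\le1/(2H)$. There are three states $x,y,z$ and two actions. The reward is 1 at $x$ and 0 elsewhere, and $y$ and $z$ are absorbing. Choose an exit state $o\in\{y,z\}$ and a number $p\in\{0,1/(2H)\}$. At $x$, the good action moves to $o$ with probability $p$, and the bad action does so with probability $p+\Delta$. Otherwise the agent stays at $x$. The two MDPs differ only in which action is good.

*Separation.* A policy with exit probability $p'\le1/H$ has value $1/(1/H+\gamma p')$ at $x$. The derivative in $p'$ has magnitude at least $H^2/8$. A policy that takes the bad action with probability at least $1/2$ therefore loses at least $H^2\Delta/16>\varepsilon$. This proves 3.

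*The buffer.* Let $\pi^b$ be uniform and let $\beta\equiv1-\gamma$. The behavior chain $P_b$ is the same in both MDPs, and it exits $x$ with probability $p_b=p+\Delta/2\le1-\gamma$. Prescribe the state frequencies
$$d(x)=2c,\qquad d(y)=\frac\eta{2\Lambda}-2c,\qquad d(z)=1-\frac\eta{2\Lambda}.$$
Since $c\Lambda\le\eta/8$, we have $d(y)\ge\eta/(4\Lambda)\ge d(x)$ and $d(z)\ge d(x)$.

Set $\mathcal I=H(d-\gamma dP_b)$, with $d$ read as a row vector. Its entries sum to 1. They are nonnegative, because $(1-\gamma)d(o)\ge\gamma p_bd(x)$ and the other two states have no inflow from elsewhere. Under $\mathcal I$, the state frequencies are $(1-\gamma)\sum_t\gamma^t\mathcal IP_b^t=d$, as prescribed.

Let the event be true at $x$ and $y$. For every history length, $h(x)=h(y)=1$ and $h(z)=0$. The stored fraction $\rho$ lies between $d(y)$ and $d(x)+d(y)$, so $\eta/(4\Lambda)\le\rho\le\eta/(2\Lambda)$. Hence
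$$2\Lambda\le g(x)=g(y)\le5\Lambda,\qquad g(z)=\eta_0.$$
All these quantities agree in the two MDPs, which proves 1. The states $y$ and $z$ are dead, so $F=\{(x,\text{good})\}$ is a $(c,\Lambda)$-lane. It is sealed if $o=y$ or $p=0$.

*Distance.* The replay laws differ only on transitions from $x$. The inequality $(\sqrt a-\sqrt b)^2\le(a-b)^2/\max\{a,b\}$ gives
$$D\le2c\Delta^2\Big(\frac{g(x)}{1-p}+\frac{g(o)}{p+\Delta}\Big).$$
Using $1-p\ge3/4$ and $H\ge2$, we obtain the following bounds.

| $(o,p)$ | Lane | Replay | Upper bound on $D/(cH\Delta^2)$ |
|---|---|---|---|
| $(y,\ 1/(2H))$ | sealed | SSET | $30\Lambda$ |
| $(z,\ 0)$ | sealed | SSET | $10\Lambda/H+\eta_0H/(10\varepsilon)$ |
| $(z,\ 1/(2H))$ | general | SSET | $14\Lambda/H+4\eta_0$ |
| $(y,\ 1/(2H))$ | sealed | uniform | $6$ |

For sealed lanes, use the first row if $\Sigma=\Lambda$ and the second row otherwise. For general lanes, use the third row. For uniform replay, use the fourth row with $\Sigma=1$. In every case, 2 holds and
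$$D\le30c\Sigma H\Delta^2=12000\,c\Sigma\varepsilon^2/H^3.$$
Finally, $c\Sigma\le c\Lambda\le1/8$ and $H\Delta^2\le1/8$, so $D\le1$. ∎

**Proof of Theorem 1.** (a) The choice of $I$ gives $\bar N\ge10^5\iota H^3/(c\Sigma\varepsilon^2)$. If $\Sigma=\Lambda/H$, Proposition 1 applies, with no further restriction on $\varepsilon$ or $\Lambda$. Two cases remain.

*General lanes with $\Sigma=\eta_0>\Lambda/H$.* The hypothesis forces $\varepsilon\le\sqrt H$. Apply Proposition 2 with $W=1/(c\eta_0)$, which is valid by Lemma 1. The first term in its maximum is the largest, and it equals $H^3/(c\Sigma\varepsilon^2)$.

*Sealed lanes with $\Sigma=\min\{\Lambda,\eta_0H/\varepsilon\}$.* Apply Proposition 2 with $W=1/(c\Lambda)$. The larger of its first and third terms equals $H^3/(c\Sigma\varepsilon^2)$. The middle term is at most the first if $\varepsilon\le\sqrt H$. It is at most the third if $\Lambda\ge\eta_0H$.

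The bound on $N$ follows from $N\le8J^2HI$. Rounding $I$ up costs only a constant factor, because $c\Sigma\le1$ and $\varepsilon\le H$.

(b) Take the pair from Proposition 3, with replay laws $q$ and $q'$. By properties 1–3, the learner yields a test between $q^{\otimes N}$ and $q'^{\otimes N}$ whose two error probabilities are at most $\delta$. The two errors of any test sum to at least $\sum\min\{q^{\otimes N},q'^{\otimes N}\}$. By Cauchy–Schwarz and $D\le1$,
$$2\delta\ge\frac12\Big(\sum\sqrt{qq'}\Big)^{2N}=\frac12(1-D/2)^{2N}\ge\frac12e^{-2ND}.$$
Thus $N\ge\ln(1/(4\delta))/(2D)$, and property 4 gives the claim. Revealing which table produced each draw does not help the learner, since the law of that label given the transition is the same in both MDPs. ∎

**Remark 1 (The counters are needed).** In the pair with $(o,p)=(z,0)$, let $\pi^b$ take the bad action at $x$ with probability $1/(2-\Delta)$, and keep the same state frequencies. Each MDP still has a sealed $(c/2,\Lambda)$-lane. The self-loop at $x$ now has the same replay probability under both actions. Only the transitions from $x$ to $z$ distinguish the two laws, so $D\le4c\eta_0\Delta$. A learner that sees only the draws, and knows neither $d$ nor $\pi^b$, therefore needs $\Omega(H^2/(c\eta_0\varepsilon))$ draws at constant confidence, for every $\Lambda$ allowed in Theorem 1(b).

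**Remark 2 (Finite buffers).** The proofs of Theorem 1(a) and Theorem 2 use only independent draws, $qw=P$ and $w\le1/(\eta_0d)$. They therefore apply to any frozen finite buffer that contains every pair, including one filled with time-limited episodes. In that case, $P$ and $d$ are the empirical kernel and frequencies of the default table. The gain is the ratio of a transition's replay probability to its frequency in that table, and it may depend on all of $(s,a,s')$.
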